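# Fast Transforms Below $N\sqrt{\log N}$ Imply Optimal Rectangular Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching methods for multi-label regression avoid a rectangular matrix product by running Walsh–Hadamard transforms instead. The cost of both operations is unknown. In particular, no superlinear lower bound is known for the Walsh–Hadamard or Fourier transform when depth and coefficients are unrestricted. This paper links the two problems. If either transform, or polynomial multiplication, has circuits of size $O(N\sqrt{\log N}/(\log\log N)^{1+\eta})$ for some $\eta>0$, then $\omega(1,1,\kappa)=\kappa+1$ for some finite $\kappa$. Exact multi-label least squares on sufficiently tall data then takes almost linear time. Circuits of linear size would further give every sufficiently unbalanced tensor linear asymptotic rank. Both implications are unconditional. They yield a lower bound of $N(\log N)^{1/2-o(1)}$ for unrestricted circuits, for infinitely many $N$, under the qualitative hypothesis that $\omega(1,1,\kappa)>\kappa+1$ for all $\kappa$.

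**Index Terms:** Multi-label learning, Walsh–Hadamard transform, circuit lower bounds, rectangular matrix multiplication, asymptotic rank.

## I. Introduction

In multi-label classification, one instance may carry several labels, as when an article concerns both science and policy. The standard baseline, binary relevance (BR), fits one linear regressor per label. With $n$ instances, $p$ features and $q$ labels, the textbook algorithm takes $O(np^2+npq)$ operations. Gong, Yuan and Bao [1] lower this cost by first compressing the data. Their fastest method, which follows Ailon and Chazelle [2], is built on the Walsh–Hadamard transform. Two questions underlie this approach: how fast can the transform be, and how slow must the exact solution be?

The first question is as old as the fast Fourier transform. Lower bounds of order $N\log N$ hold for bounded coefficients [3] and for well-conditioned computations [4]. No superlinear bound is known for general circuits. Valiant's rigidity method [5] addresses logarithmic depth, but these matrices are not rigid [6]. Afshani, Freksen, Kamma and Larsen [7] derived $N\log N$ bounds for Boolean shift and multiplication circuits from a network coding conjecture. Over $\mathbb C$, the analogous bound is ruled out by the recent Fourier circuits of size $O(N(\log N)^{1-10^{-13}})$ [8].

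The second question concerns the exponent $\omega(1,1,\kappa)$ of multiplying an $r\times r^\kappa$ matrix by an $r^\kappa\times r$ matrix. Reading the input forces $\omega(1,1,\kappa)\ge\kappa+1$. Lotti and Romani [9] proved that the excess tends to zero as $\kappa$ grows. Following the bound $\omega\le9/4$ [10], the excess is now known to be at most $1/(4\kappa)$ for $\kappa\ge1$; see [11] and [12, Fact 3.4].

We show that the two questions are connected: **any saving in the transform slightly beyond a factor $\sqrt{\log N}$ makes the excess exactly zero at some finite $\kappa$.** The proof turns a small circuit into an expander for a class of nonpositively curved spaces, and uses that expander to build matrix multiplication algorithms.

Section II fixes the model, Section III states the results, and Section IV concludes. The supplementary section contains all proofs.

## II. Circuits and Tensors for Multi-label Classification

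For inputs $X\in\mathbb R^{n\times p}$ of full column rank and labels $Y\in\{0,1\}^{n\times q}$, BR computes
$$V^*=\arg\min_V\|XV-Y\|_F^2=(X'X)^{-1}X'Y. \tag{1}$$
Throughout, $\mathbb K$ is an arbitrary field, logarithms have base 2, and $N$ is a power of two. The symbol $\mathbb E$ over a finite multiset denotes the uniform average.

### A. Circuits for Fast Transforms

In a *linear circuit*, each gate computes $\alpha y+\beta z$ from two earlier nodes, with arbitrary $\alpha,\beta\in\mathbb K$. Its size is the number of gates. Depth and fan-out are unrestricted. As in [7], we use only the ability of a circuit to perform shifts.

**Definition 1 (Shifter).** A shifter is the graph of a linear circuit whose $N$ inputs and $N$ distinct output gates are indexed by an abelian group. For every group element $a$, some choice of scalars must make output $u+a$ equal input $u$ for all $u$. Let $s(N)$ be the least size of a shifter over $\mathbb K$.

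**Lemma 1.** *We have $s(N)\le 2C+2N$ if $C$ is the size of any of the following:*

1. *a linear circuit for the Walsh–Hadamard transform of length $N$, with $\operatorname{char}\mathbb K\ne2$;*
2. *a linear circuit for the Fourier transform of length $N$, with $\mathbb K=\mathbb C$;*
3. *a circuit with gates $+,-,\times$ that multiplies two polynomials of degree below $N$.*

### B. Tensors for Exact Regression

**Definition 2 (Pencil).** A pencil is a matrix $T=\sum_{i=1}^d x_iA_i$ of linear forms. An $a\times a$ pencil is thus a tensor of format $d\times a\times a$. The block diagonal sum $T\oplus T'$ uses the *same* variables in both blocks. The product is $T\otimes T'=\sum_{i,j}(x_i\otimes x'_j)\,A_i\otimes A'_j$.

The asymptotic rank of $T$ is $\widetilde R(T)=\lim_j R(T^{\otimes j})^{1/j}$, where $R$ is tensor rank. Replacing rank by border rank gives the same limit [13, Ch. 15]. Let $Z_r$ be the $r\times r$ matrix of distinct variables. Then $Z_r^{\oplus w}$ is the tensor of $r\times r\times w$ matrix multiplication, and for integers $r\ge2$ and $\kappa\ge1$,
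$$\widetilde R\big(Z_r^{\oplus r^\kappa}\big)=r^{\omega(1,1,\kappa)}. \tag{2}$$

## III. Main Results

### A. Rectangular Multiplication Guarantee

**Theorem 1.** *Suppose that for some $\eta>0$,*
$$s(N)=O\!\left(\frac{N\sqrt{\log N}}{(\log\log N)^{1+\eta}}\right). \tag{3}$$
*Then $\omega(1,1,\kappa)=\kappa+1$ over $\mathbb K$ for some integer $\kappa$.*

**Corollary 1.** *If the real Walsh–Hadamard transform has circuits of the size in (3), then there is a $\kappa$ such that (1) can be solved exactly in $n(p+q)^{1+o(1)}$ arithmetic operations whenever $n\ge(p+q)^\kappa$.*

**Remark.** Tensor rank charges nothing for fixed linear maps. Theorem 1 therefore cannot come from substituting a faster transform into a known multiplication algorithm. The proof uses the wiring of the circuit to decide which products to form.

### B. Guarantee for All Unbalanced Tensors

**Theorem 2.** *If $s(N)=O(N)$, then there is a $\kappa$ such that every tensor of format $d\times a\times a$ with $d\ge2$ and $a\ge d^\kappa$ has asymptotic rank at most $4098\,a$.*

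**Remark.** To prove that the Fourier transform has no linear-size circuits, it suffices to find tensors with $d=a^{o(1)}$ and asymptotic rank above $4098\,a$. These tensors need not be explicit.

### C. Circuit Lower Bound

**Hypothesis H.** Over $\mathbb K$, $\omega(1,1,\kappa)>\kappa+1$ for every integer $\kappa\ge1$.

**Corollary 2.** *Assume H and fix $\eta>0$. For each problem in Lemma 1 and infinitely many $N$, every circuit has at least*
$$\frac{N\sqrt{\log N}}{(\log\log N)^{1+\eta}}$$
*gates, whatever its depth and coefficients.*

**Remark.** Corollary 2 is conditional, and we do not prove H. The hypothesis holds if the current upper bound $\kappa+1+1/(4\kappa)$ is tight, but any positive excess suffices. Matching lower bounds have been announced for square multiplication, giving $\omega=9/4$, and for the dual exponent, as reported in [14, Fact 2.1] and [15]. We do not use those announcements, and we do not know whether these two values alone imply H.

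## IV. Conclusion

Either the Walsh–Hadamard transform needs $N(\log N)^{1/2-o(1)}$ operations for infinitely many $N$, or exact BR on sufficiently tall data is almost as cheap as reading the data. The same matrix multiplication question governs the Fourier transform and polynomial multiplication. It remains open whether the conclusion of Theorem 1 can be strengthened to $\omega=2$.

## Supplementary: Proofs of the Theorems and Lemmas

### A. Proof of Lemma 1

A shift is the product of a Fourier transform of the group, a diagonal matrix, and the inverse transform. The inverse equals the transform up to scaling and reindexing. This proves the first two cases.

For the third, set the second polynomial to $z^a$ and take the linear part of each gate in the coefficients of the first. It is a linear combination of the linear parts of the gate's predecessors. Reduction modulo $z^N-1$ takes $N$ more gates. ∎

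### B. Proof of Theorem 1

The proof has four steps, which draw on the following earlier ideas.

- Step 1 uses the nonpositive curvature of spaces of filtrations, which is known for modular lattices [16]. We prove what we need.
- Step 2 adapts Cheeger's argument and the nonlinear spectral calculus of Mendel and Naor [17].
- Step 3 adapts the derandomized squaring of Rozenman and Vadhan [18].
- Step 4 uses Sylvester rank functions [19], [20] and a separation argument in the style of Goodearl and Handelman [21].

#### Step 1: Filtrations

A *measured category* is a $\mathbb K$-linear abelian category with a real function $\dim\ge0$ on objects that is additive on short exact sequences. In Steps 1–3 the reader may picture finite-dimensional vector spaces. Step 4 needs the general case. For subobjects of an object $E$, put
$$\partial(W,W')=\dim(W+W')-\dim(W\cap W').$$

A *filtration* $F$ of $E$ is given by a chain $0=C_0\subseteq\dots\subseteq C_k=E$ and real weights $w_1\ge\dots\ge w_k$ on the layers $C_i/C_{i-1}$. Write $F_t$ for the largest $C_i$ with $w_i\ge t$, or $0$ if there is none. Define $F_{>t}$ similarly. For $\theta>0$, the filtration $\theta F$ has its weights multiplied by $\theta$. A subobject $W$ is identified with the filtration of weight 1 on $W$ and weight 0 on $E/W$.

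Two filtrations define a finitely supported measure $\mu$ on $\mathbb R^2$ by
$$\mu\big([a,\infty)\times[b,\infty)\big)=\dim(F_a\cap G_b).$$
This measure is nonnegative, since its mass at $(a,b)$ is the dimension of
$$(F_a\cap G_b)/(F_{>a}\cap G_b+F_a\cap G_{>b}).$$
Set
$$\langle F,G\rangle=\int ab\,d\mu,\qquad \|F\|^2=\int a^2\,d\mu,\qquad D(F,G)=\int(a-b)^2\,d\mu.$$
These quantities are additive over direct sums and invariant under automorphisms of $E$. On subobjects, $D=\partial$. If $G$ has weights in $[-B,B]$, then
$$\langle F,G\rangle=-B\langle F,E\rangle+\int_{-B}^B\langle F,G_t\rangle\,dt. \tag{4}$$
Apply (4) in both arguments. It shows that, when the marginals of $\mu$ are fixed, $\langle F,G\rangle$ increases with the numbers $\dim(F_a\cap G_b)$.

Define a sum and a midpoint by
$$(F\boxplus G)_t=\sum_{a+b\ge t}F_a\cap G_b,\qquad m(F,G)=\tfrac12(F\boxplus G).$$
Both are symmetric and commute with automorphisms.

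**Lemma 2.**

*(a) $\|F\boxplus G\|^2=\|F\|^2+2\langle F,G\rangle+\|G\|^2$, and $\langle F\boxplus G,K\rangle\ge\langle F,K\rangle+\langle G,K\rangle$.*

*(b) $\sqrt D$ satisfies the triangle inequality, and $\langle F,K\rangle-\langle G,K\rangle\le\|K\|\sqrt{D(F,G)}$.*

*(c) $D(F,m(F,G))\le\frac14D(F,G)$, and $D(m(F,G),m(F',G'))\le\frac12D(F,F')+\frac12D(G,G')$.*

*Proof.* (a) List all pairs of weights $(a_i,b_i)$ in nonincreasing order of $a_i+b_i$, and let $\mu_i$ be their masses. Put $C_i=\sum_{j\le i}F_{a_j}\cap G_{b_j}$. The quotient formula for $\mu_i$ gives $\dim(C_i/C_{i-1})\le\mu_i$. Both sides sum to $\dim E$, so equality holds. The filtration $F\boxplus G$ gives layer $i$ the weight $a_i+b_i$, which proves the norm identity.

For a subobject $W$, let $p_i(W)$ be the dimension of the image of $W\cap C_i$ in $C_i/C_{i-1}$. These numbers are monotone in $W$ and sum to $\dim W$. If $a_i\ge t$, then $p_i(F_t)=\mu_i$. These terms already sum to $\dim F_t$, so the other $p_i(F_t)$ vanish. Hence
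$$\dim(W\cap F_t)\le\sum_{a_i\ge t}p_i(W).$$
By (4), $\langle F,W\rangle\le\sum_i a_ip_i(W)$, and likewise for $G$. Therefore
$$\langle F,W\rangle+\langle G,W\rangle\le\sum_i(a_i+b_i)p_i(W)=\langle F\boxplus G,W\rangle,$$
with equality for $W=E$. Formula (4) extends this to every filtration $K$.

(b) For $0<\theta<1$ and $M=(1-\theta)F\boxplus\theta G$, part (a) gives
$$0\le D(K,M)\le(1-\theta)D(K,F)+\theta D(K,G)-\theta(1-\theta)D(F,G). \tag{5}$$
Thus $D(F,G)\le D(K,F)/\theta+D(K,G)/(1-\theta)$. Optimizing $\theta$ gives the triangle inequality. For the second claim, apply it to $F,G,\lambda K$ and let $\lambda\to\infty$. If $\|K\|=0$, both inner products vanish.

(c) The first claim is (5) with $K=F$ and $\theta=1/2$. Two applications of (5) give
$$4D(m(F,G),m(F',G'))\le D(F,F')+D(G,G')+D(F,G')+D(G,F')-D(F,G)-D(F',G').$$
Write the same inequality for the pairs $(F,G')$ and $(G,F')$. Its left side is nonnegative, and adding the two inequalities proves the claim. ∎

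For a finite family $(F_u)$, define $\operatorname{Var}(F)=\inf_G\mathbb E_uD(F_u,G)$. The next lemma plays the role of subtracting the mean.

**Lemma 3.** *Let the $F_u$ have weights in $[-B,B]$, with $B$ an integer, and let $\zeta>0$. There are an object $E'$ and filtrations $F'_u$ of $E'$, with weights in $[-2B,2B]$, such that:*

1. *$D(F'_u,F'_v)\le D(F_u,F_v)$;*
2. *$\mathbb E_u\|F'_u\|^2\ge\operatorname{Var}(F)$;*
3. *$\mathbb E_u\langle F'_u,K\rangle\le\zeta$ for every filtration $K$ of $E'$ with weights in $[-2B,2B]$.*

*Proof.* Let $h$ be the reciprocal of a large integer. Among filtrations with weights in $h\mathbb Z$, choose $O$ for which $\mathbb E_uD(F_u,O)$ is within $h^2$ of its infimum. Clipping its weights to $[-B,B]$ does not increase this quantity, so assume they lie there.

Put $E^a=O_a/O_{a+h}$ for $a\in h\mathbb Z$, and $E'=\bigoplus_aE^a$. For $W\subseteq E$, let $\operatorname{gr}W$ be the direct sum of the images of $W\cap O_a$ in $E^a$. Then
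$$\dim\operatorname{gr}W=\dim W,\qquad \operatorname{gr}(W\cap W')\subseteq\operatorname{gr}W\cap\operatorname{gr}W'.$$
So $\operatorname{gr}$ preserves norms of filtrations and does not decrease inner products.

Obtain $F'_u$ from $\operatorname{gr}F_u$ by subtracting $a$ from all weights on $E^a$. This common shift leaves $D$ unchanged, which proves 1. Also $\|F'_u\|^2=D(F_u,O)$, which proves 2.

Let $W=\bigoplus_aW^a$ with $W^a\subseteq E^a$. Refine the chain of $O$ by the preimages of the $W^a$, and raise the weight of each layer $W^a$ from $a$ to $a+h$. This gives a filtration $O^W$ with weights in $h\mathbb Z$. Computing layer by layer,
$$D(F_u,O^W)=D(F_u,O)-2h\langle F'_u,W\rangle+h^2\dim W.$$
By the choice of $O$,
$$\mathbb E_u\langle F'_u,W\rangle\le\delta:=h(1+\dim E)/2. \tag{6}$$
Lowering every weight of $O$ by $h$ similarly gives $-\mathbb E_u\langle F'_u,E'\rangle\le\delta$.

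Inequality (6) extends to all subobjects $W\subseteq E'$. To see this, apply $\operatorname{gr}$ for the chain $\bigoplus_{a'\ge a}E^{a'}$. This fixes $F'_u$, makes $W$ a direct sum as above, and does not decrease their inner product.

Now (4) bounds the average in 3 by $6B\delta$. Take $h$ small enough. ∎

#### Step 2: From a shifter to a random walk

**Lemma 4.** *There are a power of two $c\le72\,s(N)/N$ and involutions $\pi_1,\dots,\pi_c$ of $[N]$ with the following property. For any subobjects $W_1,\dots,W_N$ of an object in any measured category,*
$$\mathbb E_{u,v}\,\partial(W_u,W_v)\le c\,\mathbb E_{u,i}\,\partial(W_u,W_{\pi_iu}). \tag{7}$$

*Proof.* Take a shifter of size $s=s(N)\ge N$ and identify its group with $[N]$. Replace the outgoing wires of each node by a chain of copy gates, one per wire. The new graph has degree at most 3 and at most $N+3s$ nodes.

Give input $u$ and output $u$ the label $u$, and distribute the other nodes evenly among the labels. Each label is used at most $6s/N$ times. Identify nodes with equal labels and discard loops. The resulting multigraph has degree at most $18s/N$, so greedy edge coloring splits it into at most $36s/N$ matchings. Regard these as involutions, and add identities until their number $c$ is a power of two.

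Choose the scalars for shift $a$. Each node $z$ then defines a morphism $E^N\to E$. Write $W_z$ for the subobject belonging to its label. Start from $\bigoplus_uW_u$ and, in topological order, restrict to the subobject on which gate $z$ maps into $W_z$.

If $z$ has predecessors $y,y'$, its image already lies in $W_y+W_{y'}$. The restriction therefore loses dimension at most $\partial(W_y,W_z)+\partial(W_{y'},W_z)$. Copy gates contribute one such term. The final subobject lies in $\bigoplus_u(W_u\cap W_{u+a})$. Hence
$$\tfrac12\sum_u\partial(W_u,W_{u+a})\le\sum_{\text{wires }yz}\partial(W_y,W_z)=\tfrac12\sum_{u,i}\partial(W_u,W_{\pi_iu}).$$
Averaging over $a$ gives (7). ∎

Write $\mathcal E(F)=\mathbb E_{u,i}D(F_u,F_{\pi_iu})$.

**Lemma 5.** *Every family of $N$ filtrations satisfies $\operatorname{Var}(F)\le4c^2\mathcal E(F)$.*

*Proof.* Take $F'$ from Lemma 3 and put $\sigma^2=\mathbb E_u\|F'_u\|^2$. For any two filtrations $G,K$ with joint measure $\mu$,
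$$\int2|t|\,\partial(G_t,K_t)\,dt=\int\big|a|a|-b|b|\big|\,d\mu.$$
Moreover,
$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|).$$
Apply (7) to the subobjects $(F'_u)_t$ and integrate against $2|t|\,dt$. By Cauchy–Schwarz and Lemma 3,
$$\sigma^2-\zeta\le\tfrac12\mathbb E_{u,v}D(F'_u,F'_v)\le2c\sigma\sqrt{\mathcal E(F)}.$$
Thus $\sqrt{\operatorname{Var}(F)}\le\sigma\le2c\sqrt{\mathcal E(F)}+\sqrt\zeta$. Let $\zeta\to0$. ∎

Define a walk of length $t=1024c^2$ as follows. Choose $u_0\in[N]$ uniformly. At step $k$, choose $\tau_k$ uniformly from the $c$ involutions, and let a fair coin decide whether $u_k$ is $u_{k-1}$ or $\tau_ku_{k-1}$. There are $N(2c)^t$ equally likely outcomes.

**Lemma 6.** *Every family of $N$ filtrations satisfies*
$$\mathbb E\,D(F_{u_0},F_{u_t})\ge\tfrac32\operatorname{Var}(F).$$

*Proof.* Take $F'$ and $\sigma$ as in the preceding proof. Define
$$f_0(u)=F'_u,\qquad f_k(u)=m\big(f_{k-1}(u),f_{k-1}(\tau_ku)\big).$$
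All weights stay in $[-2B,2B]$. By Lemma 2(a),
$$\mathbb E\,\mathbb E_u\|f_k(u)\|^2=\mathbb E\,\mathbb E_u\|f_{k-1}(u)\|^2-\tfrac14\mathbb E\,\mathcal E(f_{k-1}).$$
Hence some $k<t$ has $\mathbb E\,\mathcal E(f_k)\le4\sigma^2/t$.

Let $v\in[N]$ be uniform and independent of everything else. Conditionally on all the $\tau_j$, each $u_j$ is uniform. The triangle inequality and Lemma 5 give
$$\mathbb E\,D(f_k(u_k),f_k(v))\le4\,\mathbb E\operatorname{Var}(f_k)\le64c^2\sigma^2/t=\sigma^2/16.$$

Given all the involutions and $u_j,\dots,u_t$, the point $u_{j-1}$ is $u_j$ or $\tau_ju_j$ with equal probability. Applying Lemma 2(a) for $j=1,\dots,k$, and then Lemma 2(b), we obtain
$$\mathbb E\langle f_0(u_0),f_0(u_t)\rangle\le\mathbb E\langle f_k(u_k),f_0(u_t)\rangle\le\mathbb E\langle f_k(v),f_0(u_t)\rangle+\sigma^2/4.$$
The last expectation is at most $\zeta$ by Lemma 3. Therefore
$$\mathbb E\,D(F_{u_0},F_{u_t})\ge\mathbb E\,D(F'_{u_0},F'_{u_t})\ge\tfrac32\sigma^2-2\zeta\ge\tfrac32\operatorname{Var}(F)-2\zeta.$$
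Let $\zeta\to0$. ∎

#### Step 3: Controlling a pencil by few linear forms

A *model* is an object $E$ of a measured category together with a linear map $\varphi$ from linear forms to $\operatorname{End}(E)$, such that $\varphi(\ell)\varphi(\ell')=0$ for all $\ell,\ell'$. For an $a\times a$ pencil $T$, apply $\varphi$ entrywise and put $g_T=1+\varphi(T)$. This is an automorphism of $E^a$, and $g_{T+T'}=g_Tg_{T'}$. For a filtration $F$ of $E$, define
$$e_T(F)=\frac1aD\big(F^{\oplus a},g_TF^{\oplus a}\big).$$
A linear form counts as a $1\times1$ pencil. We have $e_{-\ell}=e_\ell$, and the triangle inequality gives
$$\sqrt{e_T(F)}\le\sqrt{e_T(G)}+2\sqrt{D(F,G)},\qquad \sqrt{e_{T+T'}}\le\sqrt{e_T}+\sqrt{e_{T'}}. \tag{8}$$

**Definition 3 (Control).** A multiset $\mathcal S$ of linear forms *$\varepsilon$-controls* $T$ if its size is a power of two and, in every model and for every filtration $F$,
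$$\mathbb E_{\ell\in\mathcal S}\,e_\ell(F)\ge\varepsilon\,e_T(F).$$

**Lemma 7.**

*(a) Every square pencil in $d$ variables is $1/(144d^2)$-controlled by a multiset of size at most $2d$.*

*(b) If $\mathcal S$ $\varepsilon$-controls $T$ and $\mathcal S'$ $\varepsilon'$-controls $T'$, then $\{\ell\otimes\ell':\ell\in\mathcal S,\ \ell'\in\mathcal S'\}$ $\varepsilon\varepsilon'$-controls $T\otimes T'$.*

*Proof.* (a) Invertible scalar matrices fix $F^{\oplus a}$. An idempotent scalar matrix $P$ is similar to a diagonal matrix of zeros and ones, so $e_{\pm\ell P}\le e_\ell$.

A matrix $Q$ with $Q^2=0$ is the difference of the idempotents $P+Q$ and $P$, where $P$ projects onto the image of $Q$. For any square matrix $A$,
$$\begin{pmatrix}A&0\\0&-A\end{pmatrix}=\begin{pmatrix}A&-A\\A&-A\end{pmatrix}+\begin{pmatrix}0&A\\0&0\end{pmatrix}-\begin{pmatrix}0&0\\A&0\end{pmatrix},$$
and each matrix on the right squares to zero. The left side is thus a signed sum of six idempotents. By (8), $e_{\ell A}\le2e_{\ell(A\oplus-A)}\le72e_\ell$.

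For $T=\sum_ix_iA_i$, another use of (8) gives $e_T\le72d^2\,\mathbb E_ie_{x_i}$. Pad the list $x_1,\dots,x_d$ with zeros to the next power of two.

(b) Let $T'$ have size $a'$, and take a model $E$ for the product variables. Then $\ell\mapsto\varphi(\ell\otimes T')$ makes $E^{a'}$ a model for the variables of $T$. Control applied to $F^{\oplus a'}$ gives
$$\mathbb E_\ell\,e_{\ell\otimes T'}(F)\ge\varepsilon\,e_{T\otimes T'}(F).$$
For each fixed $\ell$, apply control of $T'$ in the model $\ell'\mapsto\varphi(\ell\otimes\ell')$. ∎

Put $\varepsilon_0=2^{-12}$.

**Lemma 8.** *Suppose $\mathcal S$ $\varepsilon$-controls $T$, with $0<\varepsilon\le\varepsilon_0$. Put $N=32|\mathcal S|$ and take $c$ from Lemma 4. Then some multiset of size $N(2c)^{1024c^2}$ $(6\varepsilon/5)$-controls $T$.*

*Proof.* Let $\ell_1,\dots,\ell_N$ consist of 15 copies of $\mathcal S$, 15 copies of $-\mathcal S$, and $2|\mathcal S|$ zeros. This multiset $(15\varepsilon/16)$-controls $T$. Let $\mathcal S^+$ list $\ell_{u_0}-\ell_{u_t}$ over all outcomes of the walk.

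Fix a model and a filtration $F$, and put $F_u=g_{\ell_u}F$. Since $D(F_u,F_v)=e_{\ell_u-\ell_v}(F)$, Lemma 6 gives
$$\mathbb E_{\ell\in\mathcal S^+}e_\ell(F)\ge\tfrac32\inf_G\mathbb E_uD(F_u,G). \tag{9}$$

Take any $G$, and write $\nu=\mathbb E_uD(F_u,G)$ and $M=m(F,G)$. By Lemma 2(c),
$$e_\ell(M)=D\big(m(F,G),m(g_\ell G,g_\ell F)\big)\le\tfrac12D(g_{-\ell}F,G)+\tfrac12D(g_\ell F,G).$$
The list $(\ell_u)$ is symmetric under negation, so $\mathbb E_ue_{\ell_u}(M)\le\nu$. Control then gives $e_T(M)\le16\nu/(15\varepsilon)$.

At least $1/16$ of the $F_u$ equal $F$. Hence $D(F,G)\le16\nu$ and $D(F,M)\le4\nu$. By (8),
$$\sqrt{\varepsilon\,e_T(F)}\le\Big(\sqrt{16/15}+4\sqrt\varepsilon\Big)\sqrt\nu\le1.1\sqrt\nu.$$
This holds for every $G$. Substitute it into (9) and use $1.5/1.21>6/5$. ∎

#### Step 4: From control to asymptotic rank

Fix variables $x_1,\dots,x_d$, and allow pencils of every shape, including empty ones. Write $P\preceq Q$ if $P$ arises from $Q$ by finitely many moves of the forms
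$$Q\mapsto AQB,\qquad\begin{pmatrix}Q_1&Q_3\\0&Q_2\end{pmatrix}\mapsto Q_1\oplus Q_2,$$
where $A,B$ are scalar matrices. This preorder is compatible with $\oplus$, and both moves are tensor degenerations. A *pencil rank* is a nonnegative function $\rho$ on pencils that is monotone under $\preceq$ and additive under $\oplus$.

**Lemma 9.** *If $\mathcal S$ $\varepsilon$-controls the $a\times a$ pencil $T$, then every pencil rank satisfies*
$$\rho(T)\le\frac a\varepsilon\,\mathbb E_{\ell\in\mathcal S}\rho(\ell).$$

*Proof.* We realize $\rho$ in a model. Every one-column pencil is $\preceq(x_1,\dots,x_d)'$, and similarly for rows. Rescale $\rho$ so that it is at most $1/2$ on all single rows and columns. Appending a column $y$ to $P$ then increases $\rho$ by at most $1/2$, because $[P\ \,y]\preceq P\oplus y$. The same holds for rows.

Let $\Lambda=\mathbb K[x_1,\dots,x_d]/(x_1,\dots,x_d)^2$. A matrix over $\Lambda$ has the form $M=A+P$, with $A$ scalar and $P$ a pencil. Let $\overline M$ be the pencil induced by $P$ from $\ker A$ to $\operatorname{coker}A$, and define
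$$\operatorname{rk}M=\operatorname{rank}A+\rho(\overline M).$$
This function is additive on block diagonal sums, with $\operatorname{rk}0=0$ and $\operatorname{rk}1=1$. It is unchanged by invertible row and column operations over $\Lambda$, and by appending zero rows or columns. We check the two remaining axioms of a Sylvester matrix rank function.

*Multiplication does not increase $\operatorname{rk}$.* First delete one row. If $\operatorname{rank}A$ stays the same, then $\overline M$ is multiplied on the left by a scalar matrix. Otherwise $\operatorname{rank}A$ drops by one and $\overline M$ gains one column. In both cases $\operatorname{rk}$ does not increase. Any product $M_1M$ is obtained from $M$ by appending zero rows, performing invertible row operations, and deleting rows. The argument for right multiplication is symmetric.

*A block triangular matrix has $\operatorname{rk}$ at least the sum for its two diagonal blocks.* Eliminate the unit pivots within those blocks. It remains to treat
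$$\begin{pmatrix}P_1&A+P_3\\0&P_2\end{pmatrix},$$
where the $P_i$ are pencils and $A$ is scalar of rank $k$. After scalar changes of basis, its induced pencil is its linear part with $k$ rows and $k$ columns deleted. Its $\operatorname{rk}$ is therefore at least $k+\rho(P_1)+\rho(P_2)-k$.

We now use two published facts.

- By Malcolmson [19], a Sylvester matrix rank function defines a function on finitely presented modules by $\chi(\Lambda^b/\text{rows of }M)=b-\operatorname{rk}M$. It is additive on direct sums, and $\chi(Y_2)\le\chi(Y_1)+\chi(Y_3)$ whenever $Y_1\to Y_2\to Y_3\to0$ is exact.
- The finitely presented additive functors on these modules form an abelian category in which representable functors are projective [20]. Each such functor $\Phi$ has a resolution
$$0\to\operatorname{Hom}(Y_3,-)\to\operatorname{Hom}(Y_2,-)\to\operatorname{Hom}(Y_1,-)\to\Phi\to0$$
coming from an exact sequence as above.

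Following Crawley-Boevey [20], put $\dim\Phi=\chi(Y_1)-\chi(Y_2)+\chi(Y_3)\ge0$. By Schanuel's lemma and the horseshoe lemma, this is well defined and additive on short exact sequences. We have obtained a measured category.

The ring $\Lambda$ acts on the object $U=\operatorname{Hom}(\Lambda,-)$. An $a\times a$ pencil $P$ acts on $U^a$ with kernel of dimension $a-\rho(P)$. Take
$$E=U\oplus U,\qquad\varphi(\ell)=\begin{pmatrix}0&0\\\ell&0\end{pmatrix},\qquad W=U\oplus0.$$
Then $g_PW^{\oplus a}$ is the graph of $P$, so $e_P(W)=2\rho(P)/a$. Definition 3 applied to $W$ gives the claim. ∎

**Lemma 10.** *If $\mathcal S$ $\varepsilon$-controls an $a\times a$ pencil $T$ in $d$ variables, then for every integer $w\ge1$,*
$$\widetilde R(T^{\oplus w})\le aw/\varepsilon+|\mathcal S|+d.$$

*Proof.* Put $k=\lceil aw/(\varepsilon|\mathcal S|)\rceil$ and
$$P=T^{\oplus w},\qquad Q=\operatorname{diag}(\mathcal S)^{\oplus k},\qquad\Delta=\operatorname{diag}(x_1,\dots,x_d).$$
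By Lemma 9, $\rho(P)\le\rho(Q)$ for every pencil rank.

Form the real vector space with one basis vector $[P_1]$ for each pencil. Let $\mathcal C$ be the convex cone generated by
$$[P_2]-[P_1]\quad(P_1\preceq P_2),\qquad\pm\big([P_1\oplus P_2]-[P_1]-[P_2]\big).$$
Every pencil lies between the empty pencil and some $\Delta^{\oplus j}$. Hence $[\Delta]$ is an algebraic interior point of $\mathcal C$.

Suppose $v=[Q]-[P]+\frac12[\Delta]$ were outside $\mathcal C$. Hahn–Banach would give a linear functional that is nonnegative on $\mathcal C$, positive on $[\Delta]$, and nonpositive on $v$. It would be a pencil rank with $\rho(P)>\rho(Q)$, a contradiction.

So $v$ is a finite nonnegative combination of the generators. All these vectors are rational, so the coefficients can be chosen rational. Clearing denominators and taking block diagonal sums gives an integer $b\ge1$ and a pencil $P_0$ with
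$$P^{\oplus2b}\oplus P_0\preceq Q^{\oplus2b}\oplus\Delta^{\oplus b}\oplus P_0.$$
Iterate this $j$ times, reusing $P_0$, with $j$ so large that $P_0\preceq\Delta^{\oplus bj}$. With $h=2bj$, we obtain
$$P^{\oplus h}\preceq(Q\oplus\Delta)^{\oplus h}.$$

The pencil $Q\oplus\Delta$ is diagonal of size $L=k|\mathcal S|+d$. As a tensor, it is a restriction of the unit tensor $\langle L\rangle$. Let $J$ be the identity matrix regarded as a tensor of format $1\times h\times h$. We have shown that $P\otimes J$ is a degeneration of $\langle L\rangle\otimes J$.

By induction, $P^{\otimes i}\otimes J$ is a degeneration of $\langle L^i\rangle\otimes J$. Thus $P^{\otimes i}$ has border rank at most $hL^i$ for every $i$. Taking $i$-th roots gives $\widetilde R(P)\le L\le aw/\varepsilon+|\mathcal S|+d$. ∎

**Theorem 1 (restated).** *If (3) holds, then $\omega(1,1,\kappa)=\kappa+1$ for some integer $\kappa$.*

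*Proof.* Suppose a multiset has size $2^y$ with $y\ge2$. By (3), the value of $c$ in Lemma 8 is $O(\sqrt y/(\log y)^{1+\eta})$. One application of that lemma therefore replaces $y$ by
$$y+5+1024c^2\log(2c)\le y\left(1+\frac{C}{(\log y)^{1+2\eta}}\right), \tag{10}$$
where $C$ does not depend on $y$.

Let $r_j=2^{2^j}$. We construct multisets $\mathcal S_j$ that $\varepsilon_0$-control $Z_{r_j}$. Lemma 7(a) and finitely many applications of Lemma 8 give $\mathcal S_0$, of size at least 4.

Since $Z_{r_{j+1}}=Z_{r_j}\otimes Z_{r_j}$, Lemma 7(b) turns $\mathcal S_j$ into a multiset of size $|\mathcal S_j|^2$ that $\varepsilon_0^2$-controls $Z_{r_{j+1}}$. Because $(6/5)^{46}>2^{12}$, at most 46 applications of Lemma 8 restore the constant $\varepsilon_0$. Call the result $\mathcal S_{j+1}$.

Put $y_j=\log|\mathcal S_j|$. Then $y_j\ge2^{j+1}$, so (10) gives
$$y_{j+1}\le2y_j\left(1+\frac{C}{(j+1)^{1+2\eta}}\right)^{46}.$$
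The product of the correction factors over all $j$ converges. Hence there is an integer $\kappa\ge2$ with $y_j\le\kappa2^j$, that is, $|\mathcal S_j|\le r_j^\kappa$, for every $j$.

Apply Lemma 10 with $a=r_j$, $d=r_j^2$ and $w=r_j^\kappa$. By (2),
$$r_j^{\omega(1,1,\kappa)}\le4098\,r_j^{\kappa+1}.$$
Letting $j\to\infty$ gives $\omega(1,1,\kappa)\le\kappa+1$. The reverse inequality follows from the input size. ∎

### C. Proof of Theorem 2

If $s(N)=O(N)$, then $c$ is bounded. Each application of Lemma 8 therefore multiplies the size of the multiset by a bounded factor. Start from Lemma 7(a). After $O(\log d)$ applications, we obtain a multiset that $\varepsilon_0$-controls the given pencil and has size at most $d^\kappa$. Here $\kappa\ge1$ depends only on the bound for $s(N)/N$.

Lemma 10 with $w=1$ bounds the asymptotic rank by $4096a+d^\kappa+d\le4098a$. ∎

### D. Proof of Corollaries 1 and 2

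For Corollary 1, Lemma 1 and Theorem 1 give $\omega(1,1,\kappa)=\kappa+1$ with $\kappa\ge2$. Put $r=p+q$ and split $[X\ \,Y]$ into blocks of $r^\kappa$ rows, padding the last with zeros. The Gram matrix of each block costs $r^{\kappa+1+o(1)}$ operations. Adding these matrices gives $X'X$ and $X'Y$ in $nr^{1+o(1)}$ operations. Solving (1) takes $O(r^3)=O(nr)$ more.

For Corollary 2, suppose the stated bound failed for all large $N$. Lemma 1 would give (3), and Theorem 1 would contradict H. ∎
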